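# Near-optimal evaluation complexity for the global solution of low order-value optimization problems with pseudoconvex components in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the global minimization of the sum of the $q$ smallest of $m$ nonnegative, continuously differentiable, pseudoconvex functions on a convex body of $\mathbb R^n$. Let $o=m-q\ge1$. We seek a point whose value, after $k\ge0$ further functions are discarded, is at most $1+\eta$ times the global minimum plus an absolute tolerance. Here $0\le\eta\le1$ and $k+\eta>0$. For fixed $n$, and up to logarithmic factors, a randomized first-order method finds such a point with
$$\left(\frac{o+k}{k+\eta}+\frac{m}{k+\eta m}\right)^n$$
evaluations, and no algorithm does better when $m\ge2\max\{o,n+1\}$. In particular, the original problem ($k=0$) has complexity $(o/\eta)^n$. For convex components, a second method removes the term that contains $m$, at the price of raising the exponent to $3n$. In the convex case, order $((o+k)/(k+1))^n$ evaluations remain necessary when $m\ge2(o+k+1)$.

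**Keywords:** Low order-value optimization, global optimization, outliers, pseudoconvexity, evaluation complexity, lower bounds.

**Mathematics Subject Classification:** 90C26, 90C60, 65K05, 68Q25, 68W20.

## 1 Introduction

Given functions $f_1,\dots,f_m$ of $n$ variables, the low order-value optimization (LOVO) problem [2] consists of minimizing $S_q(x)$, the sum of the $q$ smallest numbers among $f_1(x),\dots,f_m(x)$. In parameter fitting, $f_i$ is the error at the $i$th observation, and $o=m-q$ observations are discarded as outliers. The problem is NP-hard even for affine components on a polytope, when $n$ is part of the input [11].

Methods that converge to critical points were given in [2]. Álvarez, Birgin, and Martínez [1] proved that approximate critical points can be found with $O(\epsilon^{-2})$ evaluations, and a derivative-free method was analyzed in [19]. The applications, however, call for global minimizers. In [1], models with three or four parameters are fitted for $o=0,1,2,\dots$, and the number of outliers is read from a sudden drop in the optimal value. A drop between the values at two critical points does not imply a drop in the optimal value.

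Global results are known for special structures. For linear least squares, hyperplane arrangements lead to exact methods that examine $O(m^{n+1})$ cases, and approximation algorithms are also available; see [16] and, for a penalized variant, [15]. Sums of truncated convex functions have been treated by enumeration in low dimension [12] and by mixed-integer formulations [3, 20]. When the *largest* retained error is minimized instead of the sum, convex problems reduce to the enumeration of a number of bases that is polynomial in $o$ for fixed $n$ [14]. For a sum of general components, the direct approaches are to solve $\binom mq$ smooth problems globally, or to use a grid whose size is a power of the Lipschitz constant. We know of no earlier matching bounds for this problem.

In this paper we determine its evaluation complexity for nonnegative pseudoconvex components on a convex body $\Omega$. Write $S_q^*=\min_\Omega S_q$. The goal is a point $x\in\Omega$ such that
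$$S_{q-k}(x)\le(1+\eta)S_q^*+\epsilon. \tag{1}$$
The relevant quantities are
$$N_1=\frac{o+k}{k+\eta}\qquad\text{and}\qquad N_2=\frac{m}{k+\eta m}. \tag{2}$$
The table shows the results for fixed $n$, omitting logarithmic factors. The tolerance $\epsilon$, the Lipschitz constant, and the size of $\Omega$ enter only through those factors.

| Components | Evaluations that suffice (randomized) | Evaluations that are necessary |
|---|---|---|
| pseudoconvex | $(N_1+N_2)^n$ | $(N_1+N_2)^n$, if $m\ge2\max\{o,n+1\}$ |
| convex | $\min\{(N_1+N_2)^n,\,N_1^{3n}\}$ | $\left(\frac{o+k}{k+1}\right)^n$, if $m\ge2(o+k+1)$ |

Three cases deserve mention.

- With $k=0$, the original problem is solved to relative accuracy $\eta$ with $(o/\eta)^n$ evaluations. The factor $o^n$ is necessary even for convex components.
- With $k=\lceil\eta o\rceil$, the upper bound becomes $\eta^{-n}$, whatever the numbers of observations and outliers.
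- With $\eta=0$, the optimal value itself is matched up to $\epsilon$. This costs $(m/k)^n$ for pseudoconvex components. For convex components the dependence on $m$ is only logarithmic.

The pseudoconvex class contains the polynomial fitting problems of [1], restricted to a box, and all nonnegative smooth convex losses. It also contains nonconvex losses, such as $(\sigma(a_i^Tx)-y_i)^2$ with $\sigma'>0$ and the squared residuals of linear-fractional models with positive denominators. We make no claim for general nonlinear models, such as the epidemiological model in [1].

Both methods impose a random sample of constraints in the hope that it contains no outlier, as in RANSAC [7]. Their analysis adapts sampling arguments from computational geometry [6, 14] and scenario optimization [5]. The second method also uses a variant of Forster's scaling [8, 10] and Naszódi's quantitative Helly theorem [17]. The lower bounds hide a local perturbation, in the manner of [18].

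Section 2 fixes the setting and proves two lemmas. Sections 3 and 4 contain the methods for pseudoconvex and convex components, respectively. Section 5 contains the lower bounds, and Section 6 lists the questions that remain open.

**Notation.** The norm is Euclidean, $B_r(x)$ is the closed ball with center $x$ and radius $r$, and $P_\Omega$ is the projection onto $\Omega$. We write $a_+=\max\{a,0\}$ and $[m]=\{1,\dots,m\}$. The coordinate vectors are $e_1,e_2,\dots$, and $S_p=0$ for $p\le0$. Constants in $O(\cdot)$ are absolute.

## 2 Problem definition and preliminaries

Throughout, $o=m-q\ge1$ and $0\le k<q$ are integers, $\eta\in[0,1]$, and $\kappa:=k+\eta>0$. We denote the right-hand side of (1) by $U$. A point $x\in\Omega$ is *acceptable* if it satisfies (1).

**Assumption A1.** *The set $\Omega$ is closed and convex, and $B_{D_0}(x^0)\subseteq\Omega\subseteq B_D(x^0)$ with $D_0>0$. Each $f_i$ is $C^1$ on a neighborhood of $\Omega$ and satisfies $0\le f_i\le M$ and $2D\|\nabla f_i\|\le M$ on $\Omega$. Moreover, $0<\epsilon\le M$.*

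The quantities $x^0,D_0,D,M$ are known, and $P_\Omega$ can be computed. An *evaluation* returns the values and gradients of the components at one point of $\Omega$. Arithmetic work is counted in the real-number model. We define
$$\Lambda=\ln\frac{2mMD}{\epsilon D_0},\qquad \zeta=\frac{\epsilon}{4m},\qquad \mathcal T=\left\{\frac{2^j\epsilon}{\kappa}\;\middle|\;j=0,\dots,\left\lceil\log_2\frac{4mM}{\epsilon}\right\rceil\right\}.$$
Thus $\Lambda\ge\ln4$ and $|\mathcal T|=O(\Lambda)$.

Fix a global minimizer $x^*$ of $S_q$, and let $\Omega^*=x^*+(\zeta/M)(\Omega-x^*)\subseteq\Omega$. By Assumption A1,
$$f_i\le f_i(x^*)+\zeta\ \text{ on }\Omega^*,\qquad\text{and }\Omega^*\text{ contains a ball of radius }\tfrac12De^{-\Lambda}. \tag{3}$$

Both methods guess a threshold $t\in\mathcal T$. The first lemma describes a correct guess.

**Lemma 2.1.** *Under Assumption A1, there exist $C\subseteq[m]$ and $t\in\mathcal T$ such that, with $V=\sum_{i\in C}f_i(x^*)$:*

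*(a) $m-|C|\le o+k=\kappa N_1$, and $f_i(x^*)+\zeta\le t$ for all $i\in C$;*

*(b) $V\le\kappa N_2t$ and $V+\kappa t/4+\epsilon/2\le U$;*

*(c) a point $y\in\Omega$ is acceptable if $\sum_{i\in C\setminus W}f_i(y)\le U$ for some $W\subseteq C$ with $|W|<\kappa/2$.*

*Proof.* Let $C$ index the $q-\lceil k/2\rceil$ smallest values at $x^*$, and let $t^*$ be the largest of those values. Put $\Delta=kt^*/2+\eta S_q^*$. Since $V\le S_q^*-\lceil k/2\rceil t^*$, we have $V+\Delta+\epsilon\le U$. Since $\epsilon\le2\Delta+\epsilon\le4mM$, some $t\in\mathcal T$ satisfies
$$2\Delta+\epsilon\le\kappa t\le4\Delta+2\epsilon.$$
The upper bound gives the second inequality in (b).

From $t^*\le S_q^*$ we get $\kappa t^*\le2\Delta$. Hence $t\ge t^*+\epsilon/\kappa\ge t^*+\zeta$, which proves (a).

From $V\le\min\{mt^*,S_q^*\}$ we get
$$(k+\eta m)V\le m(kt^*+\eta S_q^*)\le2m\Delta\le m\kappa t,$$
which is the first inequality in (b).

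Finally, $|W|<\kappa/2\le(k+1)/2$ implies $|W|\le\lfloor k/2\rfloor$. So $|C\setminus W|\ge q-k$, and (c) follows because the components are nonnegative. □

The second lemma concerns random constraints. Let $\mu$ be a finite measure on a set $\Xi$, and let a set $K_\xi\subseteq\Omega$ be given for each $\xi\in\Xi$. For a finite sample $\mathcal S$ from $\Xi$, define
$$K_{\mathcal S}=\Omega\cap\bigcap_{\xi\in\mathcal S}K_\xi,\qquad v(z)=\mu\{\xi\mid z\notin K_\xi\}.$$
A *sample of rate $p$* is a Poisson process on $\Xi$ with intensity $p\mu$. It misses a set of measure $a$ with probability $e^{-pa}$. If each of its elements is kept independently with probability $\theta$, then the kept and rejected elements form independent samples of rates $\theta p$ and $(1-\theta)p$.

**Lemma 2.2.** *Suppose that a probability measure $\pi_{\mathcal S}$ on $K_{\mathcal S}$ is assigned measurably to each finite sample $\mathcal S$. Let $b,c\ge1$. Suppose that each $\mathcal S$ has a subsample $\mathcal B$ of at most $b$ elements such that*
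$$\pi_{\mathcal R}\ge\pi_{\mathcal S}/c\quad\text{whenever }\mathcal B\subseteq\mathcal R\subseteq\mathcal S. \tag{4}$$
*Put $\ell=\ln(2^{b+1}c)$. If $\mathcal R$ is a sample of rate $p$, $z$ is drawn from $\pi_{\mathcal R}$, and $0<p\nu\le\ell$, then*
$$\Pr[v(z)<\nu]\ge\frac1{2c^2}\left(\frac{p\nu}{2\ell}\right)^b.$$

*Proof.* Let $Q_p$ be the law of $z$ at rate $p$, and put $p'=\ell/\nu$.

Split a sample $\mathcal S$ of rate $2p'$ by fair coins into $\mathcal R$ and $\mathcal R'$, and draw $z$ from $\pi_{\mathcal R}$. Given $\mathcal S$, the event $\mathcal B\subseteq\mathcal R$ has probability at least $2^{-b}$. On that event, $\pi_{\mathcal R}(K_{\mathcal S})\ge1/c$. Since $\mathcal R'$ is independent of $z$,
$$\int e^{-p'v}\,dQ_{p'}=\Pr[z\in K_{\mathcal R'}]\ge2^{-b}/c=2e^{-\ell}.$$
The integrand is at most $1$ everywhere and at most $e^{-\ell}$ where $v\ge\nu$. Hence $Q_{p'}\{v<\nu\}\ge e^{-\ell}$.

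Now keep each element of a sample of rate $p'$ with probability $\theta=p/p'\le1$. Its subsample $\mathcal B$ survives with probability at least $\theta^b$, so (4) gives $Q_p\ge\theta^bQ_{p'}/c$. The two estimates prove the lemma. □

## 3 Random-threshold method for the pseudoconvex case

In this section we make the following assumption.

**Assumption A2.** *For all $i$ and all $x,y\in\Omega$, the inequality $f_i(y)<f_i(x)$ implies $\nabla f_i(x)^T(y-x)<0$.*

Such functions have convex sublevel sets [13], although their sums need not. The method rests on the identity
$$\min\{f_i(x),2t\}=t\cdot\operatorname{length}\{u\in[0,2]\mid f_i(x)>ut\}.$$
It expresses a sum of truncated errors as the measure of a family of violated convex constraints, which can be sampled.

**Algorithm 3.1:** Let $N\ge N_1+N_2$ be given.

**Step 1.** Draw $t$ uniformly from $\mathcal T$.

**Step 2.** Draw independent exponential variables $u_1,\dots,u_m$ with mean $\kappa N/n$.

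**Step 3.** Starting from $B_D(x^0)$, apply at most $\lceil8n^2\Lambda\rceil$ iterations of the ellipsoid method to
$$\text{Minimize }\|x-x^0\|^2\ \text{ subject to }\ x\in\Omega\ \text{ and }\ f_i(x)\le u_it+\zeta\ \text{ for all } i\text{ with }u_i\le2. \tag{5}$$
Return the best feasible iterate, or $x^0$ if there is none.

**Remark.** An infeasible iterate $x$ is separated by $x-P_\Omega(x)$ or, by Assumption A2, by the gradient of a violated constraint. If that gradient vanishes, (5) is infeasible and Step 3 stops. Each iteration costs at most one evaluation, one projection, and $O(m+n^2)$ further operations.

**Theorem 3.1.** *Suppose that Assumptions A1 and A2 hold. Then Algorithm 3.1 returns an acceptable point with probability at least $(90N)^{-n}/(2|\mathcal T|)$. Consequently, for $\beta\in(0,1/2]$, independent repetitions find an acceptable point with probability at least $1-\beta$ using*
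$$O\big(n^2(90N)^n\Lambda^2\ln(1/\beta)\big)$$
*evaluations.*

*Proof.* With probability $1/|\mathcal T|$, Step 1 selects the threshold of Lemma 2.1. We condition on this event.

*The sample.* Give $[m]\times[0,2]$ the product $\mu$ of counting measure and length, and let
$$K_{(i,u)}=\{x\in\Omega\mid f_i(x)\le ut+\zeta\}.$$
The feasible set of (5) has the same law as $K_{\mathcal R}$ for a sample $\mathcal R$ of rate $p=n/(\kappa N)$, because only the smallest $u$ sampled for each $i$ matters.

Let $\Xi$ be the set of pairs with $f_i(x^*)\le ut$. By Lemma 2.1, its complement has measure at most
$$V/t+2(m-|C|)\le\kappa N_2+2\kappa N_1\le2\kappa N.$$
Thus $\mathcal R\subseteq\Xi$ with probability at least $e^{-2n}$. Conditioned on this, $\mathcal R$ is a sample of rate $p$ from $\Xi$.

*The exact solution of (5).* For a sample $\mathcal S$ from $\Xi$, the set $K_{\mathcal S}$ is closed and convex and contains $x^*$. Let $y_{\mathcal S}$ be the projection of $x^0$ onto it.

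If $y_{\mathcal S}=x^0$, take $\mathcal B=\emptyset$. Otherwise, the open ball with center $x^0$ and radius $\|y_{\mathcal S}-x^0\|$ and the sets $K_\xi$, $\xi\in\mathcal S$, have no common point. By Helly's theorem, at most $n+1$ of them have no common point. The ball is among these, since the other sets contain $x^*$. Let $\mathcal B$ index the remaining sets.

In both cases $|\mathcal B|\le n$, and $y_{\mathcal R}=y_{\mathcal S}$ whenever $\mathcal B\subseteq\mathcal R\subseteq\mathcal S$. Lemma 2.2 therefore applies to the point masses at $y_{\mathcal S}$, with $b=n$, $c=1$, and $\nu=\kappa/4$. The solution $y$ of (5) satisfies $v(y)<\kappa/4$ with probability at least
$$\frac12\left(\frac{n}{8N(n+1)\ln2}\right)^n\ge\frac12(12N)^{-n}.$$

Suppose that this happens. Then
$$\sum_{i\in C}\big(\min\{f_i(y)-\zeta,\,2t\}-f_i(x^*)\big)_+\le t\,v(y)<\kappa t/4.$$
Let $W=\{i\in C\mid f_i(y)-\zeta>2t\}$. By Lemma 2.1(a), each $i\in W$ contributes at least $t$ to this sum. Therefore
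$$|W|<\kappa/4\qquad\text{and}\qquad\sum_{i\in C\setminus W}f_i(y)\le V+\kappa t/4+m\zeta. \tag{6}$$

*The computed solution.* We use the following bound [4, Thm. 2.4]. Suppose that a convex feasible set lies in the starting ball of radius $D$ and contains a ball of radius $r$, and that the convex objective is bounded in absolute value by $F$. Then $J\ge2n^2\ln(D/r)$ ellipsoid iterations give a feasible point with optimality gap at most $(2FD/r)e^{-J/(2n^2)}$.

By (3), $K_{\mathcal R}\supseteq\Omega^*$, so we may take $F=D^2$ and $D/r=2e^\Lambda$. The returned point $\tilde y$ thus has gap at most $4D^2e^{-3\Lambda}$. This is at most $(2D\zeta/M)^2$, because $\zeta/M\ge e^{-\Lambda}/2$ and $e^{-\Lambda}\le1/4$.

The gap is at least $\|\tilde y-y\|^2$, so $|f_i(\tilde y)-f_i(y)|\le\zeta$ for all $i$. Since $2m\zeta=\epsilon/2$, inequality (6) and Lemma 2.1(b,c) show that $\tilde y$ is acceptable.

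As $12e^2<90$, the probability bound follows. For the last assertion, repeat the algorithm $\lceil2|\mathcal T|(90N)^n\ln(1/\beta)\rceil$ times and keep the point with the smallest value of $S_{q-k}$. □

Algorithm 3.1 depends on $o$ only through the upper bound $N$. One list of points therefore approximates the whole curve that is used in [1] to count outliers.

**Corollary 3.1.** *Suppose that Assumptions A1 and A2 hold. Let $1\le\bar o<m$, $\eta\in(0,1]$, and $\beta\in(0,1/2]$. With*
$$O\big(n^2(180\,\bar o/\eta)^n\Lambda^2\ln(\bar o/\beta)\big)$$
*evaluations one can compute a list of points with the following property. With probability at least $1-\beta$, for every $o=1,\dots,\bar o$ the list contains a point $x$ with $S_{m-o}(x)\le(1+\eta)S_{m-o}^*+\epsilon$.*

*Proof.* For $k=0$ we have $N_1+N_2=(o+1)/\eta$. Apply Theorem 3.1 with $N=2\bar o/\eta$ and failure probability $\beta/\bar o$, and take a union bound. □

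## 4 Cutting-plane method for the convex case

When $\eta=0$, the term $N_2=m/k$ is large even if there are few outliers. In this section we remove it under a stronger assumption.

**Assumption A3.** *Each $f_i$ is convex on $\Omega$.*

The method needs a cutting plane that remains valid whichever components are the outliers. The next lemma supplies it by reducing the weights of the most influential components.

**Lemma 4.1.** *Let $b_1,\dots,b_m\in\mathbb R^d$ have norms at most $\bar b$. Let $0<\varrho\le\bar b$, and let $s\in[m]$. With work polynomial in $m$, $d$, and $\ln(2\bar b/\varrho)$, one can compute $w\in(0,1]^m$ such that $\sum_i(1-w_i)\le4ds$ and*
$$\sum_{i=1}^mw_ib_i^Tz\le\sum_{i\in I}(b_i^Tz)_++4ds\varrho\|z\| \tag{7}$$
*for all $z\in\mathbb R^d$ and all $I\subseteq[m]$ with $|I|\ge m-s$.*

*Proof.* Append $3s$ copies of each of $\varrho e_1,\dots,\varrho e_d$, obtaining $\bar m=m+3ds$ vectors. For a nonsingular matrix $X$, define
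$$w_i=\frac1{\max\{1,\|Xb_i\|\}},\qquad a_i=w_iXb_i,\qquad A=\sum_{i=1}^{\bar m}(1-w_i)a_ia_i^T.$$
Then $\|a_i\|\le1$, with equality if $w_i<1$.

Suppose first that all eigenvalues of $A$ lie in $[2s,4s]$. Taking the trace gives $\sum_{i\le\bar m}(1-w_i)\le4ds$. For $z\ne0$, put $z'=X^{-T}z$ and $c_i=w_ib_i^Tz=a_i^Tz'$. Then $|c_i|\le\|z'\|$, and hence
$$\sum_{i=1}^{\bar m}(1-w_i)|c_i|\ge\frac{z'^TAz'}{\|z'\|}\ge2s\|z'\|. \tag{8}$$
The appended vectors contribute at most $4ds\varrho\|z\|$ to the left-hand side.

Checking both signs of $b_i^Tz$ shows that $(b_i^Tz)_+\ge c_i+(1-w_i)|c_i|$. The right-hand side of this inequality is at most $2\|z'\|$. Since $I$ omits at most $s$ indices,
$$\sum_{i\in I}(b_i^Tz)_+\ge\sum_{i=1}^mc_i+\sum_{i=1}^m(1-w_i)|c_i|-2s\|z'\|.$$
Together with (8), this gives (7).

It remains to find such an $X$. Let $\omega(\tau)=\tau+e^{-\tau}-1$ for $\tau\ge0$, and let $\omega(\tau)=0$ for $-\infty\le\tau<0$. Then $\omega(\tau)\ge(\tau-1)_+$, the derivative $\omega'$ is 1-Lipschitz, and $\omega'(\ln\|Xb_i\|)=1-w_i$. Consider
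$$\Psi(X)=\sum_{i=1}^{\bar m}\omega(\ln\|Xb_i\|)-3s\ln|\det X|.$$
The appended vectors and Hadamard's inequality give $\Psi\ge3ds(\ln\varrho-1)$. At the starting matrix $X=\mathrm{Id}/\bar b$ we have $\Psi=3ds\ln\bar b$.

If the eigenvalue condition fails, symmetric elimination finds a unit vector $e$ with $|e^TAe-3s|>s$. Replace $X$ by $(\mathrm{Id}+\theta ee^T)^{1/2}X$, where $|\theta|\le1/2$. For $b_i\neq0$, the number $\ln\|Xb_i\|$ changes by at most $|\theta|$ in absolute value. If $w_i<1$, its change is
$$\tfrac12\ln\big(1+\theta(e^Ta_i)^2\big)\le\tfrac\theta2(e^Ta_i)^2.$$
Using $\ln(1+\theta)\ge\theta-\theta^2$ and $3s\le\bar m$, we find that the change in $\Psi$ is at most
$$\tfrac\theta2(e^TAe-3s)+\bar m\theta^2.$$
With $|\theta|=s/(4\bar m)$ and the appropriate sign, $\Psi$ decreases by at least $s^2/(16\bar m)$. The process therefore stops after at most $48\bar md\,(1+\ln(\bar b/\varrho))/s$ updates. □

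From now on, put
$$s=o+k,\qquad s_1=4(n+1)s,\qquad s_2=(n+1)s_1.$$
For $x\in\Omega$, apply Lemma 4.1 to $b_i=(f_i(x),2D\nabla f_i(x))$ with $\bar b=2M$ and $\varrho=\epsilon/(2s_1)$. Define $g(x)=\sum_iw_i\nabla f_i(x)$.

For $y\in\Omega$, the vector $z=(1,(y-x)/(2D))$ has norm at most $2$, and $(b_i^Tz)_+\le f_i(y)$ by convexity and nonnegativity. Also, $\sum_i(1-w_i)\le s_1$ implies $\sum_iw_if_i(x)\ge S_{m-s_1}(x)$. Thus (7) yields
$$S_{m-s_1}(x)+g(x)^T(y-x)\le S_{q-k}(y)+\epsilon\qquad\text{for all }y\in\Omega. \tag{9}$$

We also use shallow cuts [9, §3.3]. The *test points* of an ellipsoid $E=\bar x+GB_1(0)$ are the $2n$ points $\bar x\pm Ge_l/(2n)$. Given a test point $x$ and $g\ne0$, one can compute an ellipsoid that contains $\{y\in E\mid g^T(y-x)\le0\}$ and has volume at most $e^{-1/(20n)}\operatorname{vol}E$. The convex hull of the test points has volume
$$\frac{|\det G|}{n^n\,n!}\ge(2n^2)^{-n}\operatorname{vol}E. \tag{10}$$

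**Algorithm 4.1:** Let $J=\lceil40n^2\Lambda\rceil$ and $E_0=B_D(x^0)$. Initialize $j\leftarrow0$ and record $x^0$.

**Step 1.** Draw $t$ uniformly from $\mathcal T$. Form $\mathcal R\subseteq[m]$ by including each index independently with probability $1-e^{-1/s}$.

**Step 2.** Draw a point uniformly from $E_j$. Record it if it belongs to $\Omega$.

**Step 3.** Choose a test point $x$ of $E_j$ and a vector $g$ by the first rule that applies:

- If some test point $x$ is outside $\Omega$, take $g=x-P_\Omega(x)$.
- If $f_i(x)>t$ for some test point $x$ and some $i\in\mathcal R$, take $g=\nabla f_i(x)$.
- Otherwise, let $x$ maximize $S_{m-s_1}$ over the test points, and take $g=g(x)$.

**Step 4.** If $g=0$ or $j=J$, return the recorded point with the smallest value of $S_{q-k}$. Otherwise, obtain $E_{j+1}$ by the shallow cut defined by $x$ and $g$, update $j\leftarrow j+1$, and go to Step 2.

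**Theorem 4.1.** *Suppose that Assumptions A1 and A3 hold. Then Algorithm 4.1 returns an acceptable point with probability at least $(n+1)^{-O(n)}N_1^{-3n}/|\mathcal T|$. Consequently, for $\beta\in(0,1/2]$, an acceptable point can be found with probability at least $1-\beta$ using*
$$(n+1)^{O(n)}\,N_1^{3n}\,\Lambda^2\ln(1/\beta)$$
*evaluations. Apart from evaluations and projections, the work in each run is polynomial in $m$, $n$, and $\Lambda$.*

*Proof.* With probability at least $e^{-1}/|\mathcal T|$, Step 1 selects the threshold of Lemma 2.1 and a set $\mathcal R\subseteq C$. We condition on this event. Then $\mathcal R$ is distributed as the set of distinct elements of a sample of rate $1/s$ from $\Xi=C$, with counting measure.

Let $K_i=\{x\in\Omega\mid f_i(x)\le t\}$, let $Y$ be the set of acceptable points, and define
$$L=\operatorname{conv}\{x\in\Omega\mid S_{m-s_1}(x)\le U+\epsilon\}.$$
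The set $L$ does not depend on $\mathcal R$. By (3) and Lemma 2.1,
$$\Omega^*\subseteq Y\cap K_{\mathcal R}\subseteq L\cap K_{\mathcal R}. \tag{11}$$

*One ellipsoid is well adapted to the acceptable points.* Call an iteration *critical* if all its test points belong to $K_{\mathcal R}$ and satisfy $S_{m-s_1}\le U+\epsilon$.

At a noncritical iteration, $g^T(y-x)<0$ for all $y\in Y\cap K_{\mathcal R}$. For the first two rules of Step 3 this follows from convexity, and for the third it follows from (9). So $g\ne0$, and the cut removes no point of $Y\cap K_{\mathcal R}$.

After $J$ cuts, the ellipsoid would have volume at most that of a ball of radius $De^{-2\Lambda}$. By (3), it could not contain $\Omega^*$. Hence there is a first critical iteration $j<J$. For this iteration, (10) gives
$$Y\cap K_{\mathcal R}\subseteq E_j\qquad\text{and}\qquad\operatorname{vol}E_j\le(2n^2)^n\operatorname{vol}(L\cap K_{\mathcal R}). \tag{12}$$

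*Many points are acceptable.* By Carathéodory's theorem, each $z\in L$ is a convex combination of $n+1$ points that satisfy $S_{m-s_1}\le U+\epsilon$. Intersect the sets of indices retained at those points. The result is a set $I$ that omits at most $s_2$ indices and, by convexity, satisfies $\sum_{i\in I}f_i(z)\le U+\epsilon$. Therefore
$$\sum_{i:\,f_i(z)\le t}f_i(z)\le U+\epsilon+s_2t\qquad\text{for all }z\in L. \tag{13}$$

Let $Z=\{z\in L\cap K_{\mathcal R}\mid v(z)<\kappa/2\}$ and $\delta=\kappa/(8s_2)\le1/4$. Given $z\in Z$, put
$$W=\{i\in C\mid f_i(z)>t\},\qquad y=(1-\delta)x^*+\delta z.$$
Then $|W|=v(z)<\kappa/2$ and $y\in K_{\mathcal R}$. By convexity, (13), and Lemma 2.1(b),
$$\sum_{i\in C\setminus W}f_i(y)\le(1-\delta)V+\delta(U+\epsilon+s_2t)\le U-\frac34\left(\frac{\kappa t}4+\frac\epsilon2\right)+\frac\epsilon4+\frac{\kappa t}8\le U.$$
So $y$ is acceptable, and $\operatorname{vol}(Y\cap K_{\mathcal R})\ge\delta^n\operatorname{vol}Z$.

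Let $\pi_{\mathcal R}$ be the uniform distribution on $L\cap K_{\mathcal R}$. By (12), the point drawn at Step 2 of the first critical iteration is acceptable with probability at least
$$\left(\frac{\delta}{2n^2}\right)^n\pi_{\mathcal R}\{v<\kappa/2\}. \tag{14}$$

*Averaging over $\mathcal R$.* Naszódi's theorem [17, Thm. 1.1] states the following. If a family of convex sets in $\mathbb R^n$ has an intersection of positive volume, then at most $2n$ of its members have an intersection whose volume is at most $c=c_0e^nn^{2n}$ times as large. Here $c_0\ge1$ is an absolute constant.

For a sample $\mathcal S$ from $C$, apply it to $L$ and the sets $K_i$, $i\in\mathcal S$. Their intersection contains $\Omega^*$, as in (11). We obtain (4) with $b=2n$ and this value of $c$.

Lemma 2.2, with $p=1/s$ and $\nu=\kappa/2$, shows that the expectation of (14) is at least
$$\left(\frac1{64n^2(n+1)^2N_1}\right)^n\frac1{2c^2}\left(\frac1{4\ell N_1}\right)^{2n}.$$
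Since $\ell=O(n\ln(n+1))$, this proves the probability bound. A run uses $O(n^3\Lambda)$ evaluations. The remaining assertions follow by repetition and from Lemma 4.1. □

## 5 Lower bounds

In this section we show that Theorem 3.1 is optimal for fixed $n$, up to logarithmic factors. The bounds apply to all randomized algorithms, with no limit on arithmetic work.

Given an integer $P\ge2$, let $\Omega=[1,\sqrt P]^n$. Call $z$ a *node* if $z=(\sqrt{l_1},\dots,\sqrt{l_n})$ with all $l_j\in[P]$. There are $P^n$ nodes, but they lie on at most $nP$ spheres centered at the origin, because $\|z\|^2$ is an integer. This is what allows few components to conceal many candidate solutions.

Put $\rho=1/(4\sqrt P)$ and $\gamma=\rho^2/8$. The balls $B_\rho(z)$ around the nodes are disjoint. Define
$$h_0(x)=\|x\|^2+\gamma,\qquad h_z(x)=h_0(x)-2\gamma\big(1-\|x-z\|^2/\rho^2\big)_+^2.$$
The function $h_z$ is an affine function plus $\phi(\|x-z\|)$, where $\phi'(a)=2a+a(1-a^2/\rho^2)_+$ is nonnegative and nondecreasing for $a\ge0$. Hence $h_z$ is convex and $C^1$. It equals $h_0$ outside $B_\rho(z)$, and $h_z(z)=\|z\|^2-\gamma$.

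The components below are expressed in terms of a function $h$. *Instance $z$* uses $h=h_z$, and the *reference instance* uses $h=h_0$.

**Lemma 5.1.** *Let $\mathcal Z$ be a set of nodes such that, for each $z\in\mathcal Z$, instance $z$ has no acceptable point outside $B_\rho(z)$. If an algorithm makes at most $J$ evaluations and succeeds with probability at least $1/2$ on each of these instances, then $J\ge|\mathcal Z|/2-1$.*

*Proof.* Fix the random choices, and run the algorithm on the reference instance. Its evaluation points and its output meet at most $J+1$ of the balls. For any other $z\in\mathcal Z$, the run on instance $z$ is identical and fails. So the success probability, averaged over $\mathcal Z$, is at most $(J+1)/|\mathcal Z|$. □

**Theorem 5.1.** *Suppose that $m\ge2\max\{o,n+1\}$. There is an integer $P$ with*
$$\frac{N_1+N_2-1}{32(n+1)^3}-1\le P\le N_1+N_2$$
*for which the following holds. Any algorithm that finds an acceptable point with probability at least $1/2$ under Assumptions A1 and A2 needs at least $P^n/(2n+2)-1$ evaluations in the worst case. This is true even on instances with $\Lambda=O(\ln(m(N_1+N_2)))$.*

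*Proof.* Consider the two choices of positive integers
$$(H,r)=\left(\max\left\{1,\left\lfloor\tfrac o{n+1}\right\rfloor\right\},\,1\right)\qquad\text{and}\qquad(H,r)=\left(1,\,\left\lfloor\tfrac{m-o}{n+1}\right\rfloor\right).$$
Both satisfy $(n+1)Hr\le m-o$, and in both either $H=1$ or $Hr\le o$. Take the one that gives the larger value of
$$P=\left\lfloor\frac{Hr}{8n(k+(n+1)r\eta)}\right\rfloor.$$
The first choice gives $P+1\ge(N_1-1)/(16n(n+1)^2)$, and the second gives $P+1\ge N_2/(32n(n+1))$. They give $P\le N_1$ and $P\le N_2$, respectively. The stated bounds on $P$ follow.

If $P\le1$ there is nothing to prove. Otherwise, put $\lambda=2nP/H$, so that
$$\lambda\,(k+(n+1)r\eta)\le r/4. \tag{15}$$

*A staircase.* Choose a smooth function $\psi$ such that
$$\psi(0)=0,\qquad\psi(a+1)=\psi(a)+1,\qquad\psi(1-\gamma/n)\le\frac1{4n},\qquad0<\psi'=O(n/\gamma).$$
Then $\lfloor a\rfloor\le\psi(a)\le\lfloor a+\gamma/n\rfloor+1/(4n)$. Define
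$$\varphi_0=\psi\circ h,\qquad\varphi_j(x)=P-\psi(x_j^2)\quad(j\in[n]),\qquad\Phi=\sum_{j=0}^n\varphi_j.$$
On $\Omega$, each $\varphi_j$ takes values in $[0,H\lambda)$. Each is pseudoconvex: $\varphi_0$ because $h$ is convex and $\psi'>0$, and the others because they depend on one variable and have negative derivative.

Since $\sum_j\lfloor x_j^2+\gamma/n\rfloor\le\lfloor h_0(x)\rfloor$, we have
$$\Phi(x)\ge nP-\tfrac14\qquad\text{wherever }h(x)=h_0(x). \tag{16}$$
In instance $z$, on the other hand,
$$\Phi(z)=\Phi^*:=nP-1+\psi(1-\gamma)\le nP-\tfrac34. \tag{17}$$

In instance $z$, the integer $\sum_j\lfloor\varphi_j(z)/\lambda\rfloor$ lies in $(\Phi^*/\lambda-n-1,\,\Phi^*/\lambda]$. It is therefore constant on a set $\mathcal Z$ of at least $P^n/(n+1)$ nodes. Let $o'$ be $r$ times that constant. If $H=1$ then $o'=0$, and otherwise $o'\le r\Phi^*/\lambda\le Hr/2$. In either case $o'\le o$.

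*The components.* Let $\chi(a)=\frac12\big(a+\sqrt{a^2+(8m)^{-2}}\big)$. Then $0<\chi'<1$ and $a_+\le\chi(a)\le a_++1/(16m)$. The components are:

- $r$ copies of $\chi(\varphi_j-l\lambda)$, for each $j=0,\dots,n$ and $l=0,\dots,H-1$;
- $o-o'$ copies of the constant $\lambda$;
- as many zero functions as are needed to reach $m$.

They satisfy Assumptions A1 and A2, with $D/D_0=\sqrt n$ and a common $M$ that is polynomial in $n$ and $P$. We take $\epsilon=1/16$.

*The optimal value.* Fix $z\in\mathcal Z$ and put
$$F=r\Phi^*-o'\lambda\in[0,\,r(n+1)\lambda].$$
At the point $z$, discard the $o-o'$ constants and the $o'$ components with $l<\lfloor\varphi_j(z)/\lambda\rfloor$. The remaining components sum to at most $F+1/16$. Thus $S_q^*\le F+1/16$, and
$$U\le F+\eta r(n+1)\lambda+\tfrac3{16}. \tag{18}$$

*The other points.* For $a\in[0,H\lambda]$ we have $\sum_{l=0}^{H-1}\min\{(a-l\lambda)_+,\lambda\}=a$. Hence
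$$\sum_{i=1}^m\min\{f_i(x),\lambda\}\ge r\Phi(x)+(o-o')\lambda.$$
Discarding $o+k$ components lowers this sum by at most $(o+k)\lambda$. For $x\notin B_\rho(z)$, inequalities (16) and (17) therefore give
$$S_{q-k}(x)\ge F+r/2-k\lambda.$$
By (15) and (18), this exceeds $U$. Lemma 5.1 completes the proof. □

Convexity excludes the staircase, but the dependence on the number of outliers remains.

**Theorem 5.2.** *Suppose that $m\ge2(o+k+1)$, and let*
$$P=\left\lfloor\frac{o+k+1}{n(k+1)}\right\rfloor.$$
*Any algorithm that finds an acceptable point with probability at least $1/2$ under Assumptions A1 and A3 needs at least $P^n/2-1$ evaluations in the worst case. This is true even on instances with $S_q^*=0$ and $\Lambda=O(\ln m)$.*

*Proof.* We may assume that $P\ge2$. Put $r=k+1$, and consider the $2nP$ convex functions
$$(\sqrt l-x_j)_+^2\quad(j\in[n],\ l\in[P]),\qquad\qquad(h(x)-\sigma)_+^2\quad(\sigma\in[nP]). \tag{19}$$
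The components are $r$ copies of each of these, $o+r-nPr$ copies of the constant $1$, and zero functions up to a total of $m$. Take $\epsilon=\gamma^2/(16n^2P)$. Both $M$ and $1/\epsilon$ are polynomial in $nP\le m$.

In instance $z$, exactly $\|z\|^2$ functions of the first kind vanish at $z$. So do the $nP-\|z\|^2+1$ functions of the second kind with $\sigma\ge\|z\|^2$. The number of components that are nonzero at $z$ is thus
$$(nP-1)r+(o+r-nPr)=o.$$
Hence $S_q^*=0$ and $U=\epsilon$.

Now let $x\notin B_\rho(z)$. Let $c_j$ be the number of indices $l$ with $(\sqrt l-x_j)_+^2\le\epsilon$, and put $c=\sum_jc_j$. Then $x_j^2\ge c_j-2\sqrt{P\epsilon}$, so
$$h(x)=h_0(x)\ge c-2n\sqrt{P\epsilon}+\gamma=c+\gamma/2>c+\sqrt\epsilon.$$
A function of the second kind can therefore be at most $\epsilon$ only if $\sigma>c$. So at most $c+(nP-c)=nP$ of the functions (19) are at most $\epsilon$ at $x$.

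It follows that at least $nPr+(o+r-nPr)=o+k+1$ components exceed $\epsilon$. Hence $S_{q-k}(x)>\epsilon$, and Lemma 5.1 applies to the set of all nodes. □

**Remark.** For fixed $n$, with $o=k=1$ and $\eta=0$, Theorem 5.1 requires order $m^n$ evaluations, whereas Theorem 4.1 uses a constant multiple of $\Lambda^2$. Thus Assumption A3 cannot be replaced by Assumption A2 in Section 4.

## 6 Conclusions

For nonnegative pseudoconvex components on a convex body of fixed dimension, with $m\ge2\max\{o,n+1\}$, the randomized evaluation complexity of global LOVO is $(N_1+N_2)^n$ up to logarithmic factors. By Theorem 5.2, this is also the complexity for convex components whenever $k+\eta$ is bounded away from zero, $N_2=O(N_1)$, and $m\ge2(o+k+1)$. That includes the original problem at any fixed relative accuracy, whose complexity is $o^n$.

The convex case is not settled outside this range. For $\eta=0$ and $o\ll m$, the exponent of $(o+k)/k$ is only shown to lie between $n$ and $3n$. For $k=0$, the optimal dependence on $\eta$ is unknown. It is also open whether deterministic methods attain the same bounds. Finally, our constants grow at least exponentially with $n$, and the methods have not been tested numerically. A natural experiment would use Algorithm 3.1 to generate starting points for the descent methods of [1], which preserve (1) when applied to $S_{q-k}$ on $\Omega$.

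## References

[1] G. Q. Álvarez, E. G. Birgin, and J. M. Martínez, A first-order regularized algorithm with complexity properties for the unconstrained and the convexly constrained low order-value optimization problem, preprint, 2024.

[2] R. Andreani, J. M. Martínez, L. Martínez, and F. S. Yano, Low order-value optimization and applications, *Journal of Global Optimization* 43, pp. 1–22, 2009.

[3] S. Barratt, G. Angeris, and S. Boyd, Minimizing a sum of clipped convex functions, *Optimization Letters* 14, pp. 2443–2459, 2020.

[4] S. Bubeck, Convex optimization: Algorithms and complexity, *Foundations and Trends in Machine Learning* 8, pp. 231–357, 2015.

[5] G. Calafiore and M. C. Campi, Uncertain convex programs: randomized solutions and confidence levels, *Mathematical Programming* 102, pp. 25–46, 2005.

[6] K. L. Clarkson and P. W. Shor, Applications of random sampling in computational geometry, II, *Discrete & Computational Geometry* 4, pp. 387–421, 1989.

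[7] M. A. Fischler and R. C. Bolles, Random sample consensus: a paradigm for model fitting with applications to image analysis and automated cartography, *Communications of the ACM* 24, pp. 381–395, 1981.

[8] J. Forster, A linear lower bound on the unbounded error probabilistic communication complexity, *Journal of Computer and System Sciences* 65, pp. 612–625, 2002.

[9] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin, 1988.

[10] M. Hardt and A. Moitra, Algorithms and hardness for robust subspace recovery, in *Proceedings of the 26th Conference on Learning Theory*, 2013.

[11] Z. Jiang, Q. Hu, and X. Zheng, Optimality condition and complexity of order-value optimization problems and low order-value optimization problems, *Journal of Global Optimization* 69, pp. 511–523, 2017.

[12] T.-Y. Liu and H. Jiang, Minimizing sum of truncated convex functions and its applications, arXiv:1608.00236, 2016.

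[13] O. L. Mangasarian, Pseudo-convex functions, *SIAM Journal on Control* 3, pp. 281–290, 1965.

[14] J. Matoušek, On geometric optimization with few violated constraints, *Discrete & Computational Geometry* 14, pp. 365–384, 1995.

[15] X. Meng, A. Gómez, and R. Mazumder, Computation of least trimmed squares: A branch-and-bound framework with hyperplane arrangement enhancements, arXiv:2604.11584, 2026.

[16] D. M. Mount, N. S. Netanyahu, C. D. Piatko, R. Silverman, and A. Y. Wu, On the least trimmed squares estimator, *Algorithmica* 69, pp. 148–183, 2014.

[17] M. Naszódi, Proof of a conjecture of Bárány, Katchalski and Pach, *Discrete & Computational Geometry* 55, pp. 243–248, 2016; arXiv:1503.07491.

[18] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[19] A. E. Schwertner and F. N. C. Sobral, A derivative-free trust-region approach for low order-value optimization problems, arXiv:2511.20783, 2025.

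[20] G. Van Dessel and F. Glineur, Global and local approaches for the minimization of a sum of pointwise minima of convex functions, arXiv:2501.19372, 2025.
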